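# Actor-Critic for Ratio Optimization: A Near-Optimal Global Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suttle, Koppel, and Liu showed that a two-timescale actor-critic algorithm for the Omega ratio converges asymptotically to a neighborhood of a global optimum. We prove that, with suitable stepsizes, the last iterate of this algorithm has optimality gap $O(T^{-1/2}\log^4T+\bar\epsilon)$ after $T$ transitions of a single trajectory, where $\bar\epsilon$ is the bias of the linear critic. The bound holds with high probability, and almost surely for all large $T$. It extends to smooth ratios of a concave to a convex function of the occupancy measure. The first term is minimax optimal up to the logarithm, and the second cannot be improved for this algorithm. No batching, momentum, variance reduction, or critic projection is needed.**

***Index Terms*—reinforcement learning, quasiconcave programming, stochastic approximation**

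## I. Introduction

Many sequential decision problems ask for the best trade-off between two long-run quantities, such as gain per unit of downside risk. Suttle, Koppel, and Liu [1] modeled these as *Markov ratio optimization processes* (MROPs) and designed an actor-critic algorithm for the Omega ratio. Their main theorem uses *hidden quasiconcavity* to show that, if the critic's bias is small enough, the iterates almost surely approach a neighborhood of a global optimum. It gives neither the size of this neighborhood nor the number of samples needed to reach it.

In this work we determine both. First, we prove a deterministic convergence theorem for projected gradient ascent under hidden quasiconcavity, which needs only a bound on partial sums of the gradient errors. Next, we show that the unprojected critic is stable and that its errors obey such a bound. Our main result, Theorem 2, is the estimate

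$$F^*-F(\theta_T)\le C\Big(\frac1{T\beta_T}+\max_{T/2\le t\le T}\|\epsilon_{\theta_t}\|\Big). \tag{1}$$

Here $F$ is the ratio, $\epsilon_\theta$ is the gradient bias of [1], and the actor stepsize $\beta_t$ may be as large as $t^{-1/2}/\log^4t$. Finally, we give lower bounds for both terms.

The main obstacle is geometric. Hidden quasiconcavity supplies a vector field pointing toward any competing policy, but it need not be a gradient field, so its sum along the iterates does not telescope. We treat this sum as a line integral. While the objective stays in a thin band, the iterates are forced to be $\frac12$-Hölder in time, and along such a path the integral loses only a logarithm.

### A. Related Work

The closest results are [1], the cost-aware actor-critic of [2], and the occupancy information ratio method of [3]. Their actor-critic guarantees are asymptotic; the rate in [3] is for projected descent with exact gradients. Xia [4] treats the Omega ratio by dynamic programming with a known model.

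Hidden concavity was exploited with exact gradients in [5]. For the projected stochastic (sub)gradient method, [6] obtained $\tilde O(\varepsilon^{-3})$ sample complexity, without the Lipschitz Jacobian that [1] and we assume. The exponent $2$ has been reached by more elaborate methods. These include variance reduction over independent trajectories [7], [8], and an accelerated method reported in [9] for smooth objectives with a regular Jacobian. For plain gradient steps, [10] proves $O(\sqrt T)$ regret when the change of variables induces a Hessian metric, and shows that an adversary can force linear regret otherwise. For ordinary reward objectives, near-optimal actor-critic rates are known using natural gradients with multilevel sampling [11] or momentum [12]. To our knowledge, the rate $\tilde O(T^{-1/2})$ is new for ratio actor-critic methods. It also appears to be new for plain projected stochastic gradient ascent without a Hessian metric (Corollary 1).

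Several of our tools are borrowed. The field in Lemma 1 is an invexity kernel [13], built by the interpolation used in [5]. Lemma 2 is the borderline case of Young's integration estimate [14]; Young integration is applied to SGD without replacement in [15]. Using earlier iterates as comparators follows [16], and condition (11) is a quantitative form of the Kushner–Clark condition [17]. The critic analysis uses Poisson equations [18], positivity of the average-reward TD matrix [19], and elimination of the fast variable in the spirit of [20].

## II. Problem Formulation

In this section we fix the model and describe the ratios covered by our results.

### A. Controlled Markov Chains

Let $(\mathcal S,\mathcal A,p)$ be a finite controlled Markov chain and $\{\pi_\theta\}_{\theta\in\Theta}$ a policy class. The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter $D$. Passing to its affine hull if necessary, we take it to have nonempty interior.

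**Assumption 1.** For every $\theta\in\Theta$, all probabilities $\pi_\theta(a|s)$ are positive and the induced state transition matrix $P_\theta$ is ergodic.

Write $d_\theta$ for the stationary distribution and $\lambda_\theta(s,a)=d_\theta(s)\pi_\theta(a|s)$ for the occupancy measure. Under $\mathbb E_\theta$ we draw $(s,a)\sim\lambda_\theta$ and $s'\sim p(\cdot|s,a)$.

### B. Markov Ratio Optimization Processes

Given a vector reward $r:\mathcal S\times\mathcal A\to\mathbb R^m$, let $J(\theta)=\mathbb E_\theta[r(s,a)]$. We maximize

$$F(\theta)=\Psi(J(\theta)),\qquad \Psi=f/g, \tag{2}$$

and write $F^*=F(\theta^*)=\max_\Theta F$.

**Definition 1.** The MROP (2) is *admissible* if there is an open convex set $\mathcal O\subset\mathbb R^m$ such that:

1) $\mathcal O$ contains $\sum_{s,a}\lambda(s,a)r(s,a)$ for every strictly positive probability vector $\lambda$.
2) On $\mathcal O$, $f$ is concave, $g$ is convex and positive, and both are $C^3$.
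3) Either $g$ is affine or $f\ge0$ on $J(\Theta)$.

We consider admissible MROPs throughout. Indicator rewards give $J(\theta)=\lambda_\theta$, so nonlinear ratios of the whole occupancy measure are included. Taking $g\equiv1$ gives smooth concave utilities.

### C. Omega Ratio

For a return $R(s,a)$ and a threshold $\tau$, let $r^+=\max(0,R-\tau)$ and $r^-=\max(0,\tau-R)$. The Omega ratio is (2) with $r=(r^+,r^-)$ and $\Psi(\mu^+,\mu^-)=\mu^+/\mu^-$. It is admissible with $\mathcal O=\mathbb R\times(0,\infty)$ whenever $r^-\not\equiv0$, which is the downside risk condition of [1].

## III. Algorithm

### A. Ratio Policy Gradient

Let $r^i_\theta(s)=\sum_a\pi_\theta(a|s)r^i(s,a)$, and let $V^i_\theta$ solve $(I-P_\theta)V^i_\theta=r^i_\theta-J^i(\theta)\mathbf 1$. With $V_\theta=(V^i_\theta)_{i\le m}$, the policy gradient theorem [21] and the chain rule give

$$\nabla F(\theta)=\mathbb E_\theta\Big[\big\langle\nabla\Psi(J(\theta)),\,r(s,a)-J(\theta)+V_\theta(s')-V_\theta(s)\big\rangle\nabla\log\pi_\theta(a|s)\Big]. \tag{3}$$

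### B. Actor-Critic Algorithm

Fix feature vectors $\phi(s)$ and initial values $\theta_0\in\Theta$, $\mu_{-1}\in\mathcal O$, and $\omega_0^1,\dots,\omega^m_0$. At time $t$, draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$, observe $s_{t+1}$, and compute

$$\mu_t=(1-\alpha_t)\mu_{t-1}+\alpha_tr(s_t,a_t), \tag{4}$$

$$\delta^i_t=r^i(s_t,a_t)-\mu^i_t+(\phi(s_{t+1})-\phi(s_t))^\top\omega^i_t, \tag{5}$$

$$\omega^i_{t+1}=\omega^i_t+\alpha_t\delta^i_t\phi(s_t), \tag{6}$$

$$\theta_{t+1}=\Gamma(\theta_t+\beta_th_t),\qquad h_t=\langle\nabla\Psi(\mu_t),\delta_t\rangle\nabla\log\pi_{\theta_t}(a_t|s_t). \tag{7}$$

Here $\Gamma$ is the Euclidean projection onto $\Theta$. Each $r(s,a)$ lies in the closure of $\mathcal O$, so $\mu_t$ stays in $\mathcal O$ as long as $0<\alpha_t<1$.

For the Omega ratio, $\langle\nabla\Psi(\mu_t),\delta_t\rangle=(\mu^-_t\delta^+_t-\mu^+_t\delta^-_t)/(\mu_t^-)^2$. Thus (4)–(7) is the algorithm analyzed in [1], with the actor step given the ascent sign that maximization requires.

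## IV. Theoretical Results

The letters $C,c$ denote positive constants, independent of $T$, that may change between occurrences. Numbered constants are fixed. A *window* $[t,u]$ is an interval of integers, and $n=u-t$ is its length. We take $T\ge2$ and put $L=\log_2T$.

We use two standard facts. The first is the vector Azuma inequality [22, Thm. 3.5]: a sum of $n$ Euclidean martingale differences, each of norm at most $B$, has norm at least $x$ with probability at most $2e^{-x^2/(2nB^2)}$. The second is Abel's inequality: for nonincreasing weights $w_k\ge0$,

$$\Big\|\sum_{k=t}^{u-1}w_k\zeta_k\Big\|\le w_t\max_{t<j\le u}\Big\|\sum_{k=t}^{j-1}\zeta_k\Big\|. \tag{8}$$

### A. Hidden Quasiconcavity

Our structural hypothesis is Assumption 1 of [1].

**Assumption 2.** The map $\lambda:\theta\mapsto\lambda_\theta$ is injective with convex image. Its inverse and its Jacobian $\Lambda_\theta$ are Lipschitz.

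**Lemma 1.** Under Assumption 2, for all $y,\theta\in\Theta$ there is a unique vector $\eta_y(\theta)$ with $\Lambda_\theta\eta_y(\theta)=\lambda_y-\lambda_\theta$. It has the following properties.

1) $\|\eta_y(\theta)\|\le C\|y-\theta\|$.
2) If $\theta=\Gamma(w)$, then $\langle w-\theta,\eta_y(\theta)\rangle\le0$.
3) The remainder $e_y(\theta)=\eta_y(\theta)-(y-\theta)$ satisfies

$$\|e_y(\theta)-e_y(\theta')\|\le C\max\{\|\theta-y\|,\|\theta'-y\|\}\,\|\theta-\theta'\|. \tag{9}$$

In particular, $\eta_y$ is bounded and Lipschitz, uniformly in $y$.

*Proof.* Let $\ell$ be a common Lipschitz constant of $\lambda$, $\lambda^{-1}$, and $\Lambda$. Then $\|\Lambda_\theta v\|\ge\|v\|/\ell$ at interior points, and hence everywhere by continuity. This gives uniqueness.

For $0<\varepsilon\le1$, the vector $[\lambda^{-1}((1-\varepsilon)\lambda_\theta+\varepsilon\lambda_y)-\theta]/\varepsilon$ has norm at most $\ell^2\|y-\theta\|$. If $\theta=\Gamma(w)$, its inner product with $w-\theta$ is nonpositive. Any limit point as $\varepsilon\downarrow0$ solves the defining equation. This proves existence, 1), and 2).

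Finally,

$$\Lambda_\theta\big(e_y(\theta)-e_y(\theta')\big)=\big[\lambda_{\theta'}-\lambda_\theta-\Lambda_\theta(\theta'-\theta)\big]+(\Lambda_{\theta'}-\Lambda_\theta)\eta_y(\theta').$$

The right side has norm at most $\frac\ell2\|\theta-\theta'\|^2+\ell^3\|\theta-\theta'\|\|y-\theta'\|$, which yields (9). ∎

Fix $\gamma\in(0,1]$. We call $v$ an *ascent vector* of $F$ at $\theta$ if

$$\langle v,\eta_y(\theta)\rangle\ge\min\big\{\gamma(F(y)-F(\theta)),\ \gamma^{-1}(F(y)-F(\theta))\big\}\quad\text{for all }y\in\Theta. \tag{10}$$

For our MROP, $\nabla F(\theta)$ is an ascent vector with $\gamma=\min_{J(\Theta)}g/\max_{J(\Theta)}g$. Indeed, with $J=J(\theta)$ and $J'=J(y)$, Definition 1 gives

$$\langle\nabla F(\theta),\eta_y(\theta)\rangle=\frac{\langle\nabla f(J)-\Psi(J)\nabla g(J),J'-J\rangle}{g(J)}\ge\frac{f(J')-\Psi(J)g(J')}{g(J)}=\frac{g(J')}{g(J)}\big(F(y)-F(\theta)\big).$$

### B. Projected Ascent with Errors

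The results of this subsection use only Assumption 2 and (10), and the objective need not be smooth. We begin with the line integral estimate.

**Lemma 2.** Let $X_k$ be matrices and $Y_k$ vectors, indexed by a window $[t,u]$ of length $1\le n\le T$. Suppose that for all $i\le j$ in the window,

$$\|X_j-X_i\|\le c_X\sqrt{j-i},\qquad\|Y_j-Y_i\|\le c_Y\sqrt{j-i}+c_Y'(j-i).$$

Then

$$\Big\|\sum_{k=t}^{u-1}(X_k-X_t)(Y_{k+1}-Y_k)\Big\|\le c_Xn\big(c_YL+2c_Y'\sqrt n\big).$$

*Proof.* Let $S(i,j)$ be the corresponding sum for the window $[i,j]$. It vanishes if $j-i\le1$, and for $i\le l\le j$,

$$S(i,j)=S(i,l)+S(l,j)+(X_l-X_i)(Y_j-Y_l).$$

If $j-i\le2^N$, choose $l$ so that both parts have length at most $2^{N-1}$. The last term then has norm at most $\frac12c_X(j-i)(c_Y+c_Y'2^{(N-1)/2})$. Induction on $N$ gives

$$\|S(i,j)\|\le\tfrac12c_X(j-i)\sum_{k=0}^{N-1}(c_Y+c_Y'2^{k/2}).$$

Take $N=\lceil\log_2n\rceil\le2L$. ∎

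**Theorem 1.** Let Assumption 2 hold, let $G\ge1$, and let $F:\Theta\to\mathbb R$ be $G$-Lipschitz. Fix $0\le t_0<T$. For $t_0\le k<T$, suppose that

$$\theta_{k+1}=\Gamma(\theta_k+\beta_kh_k),\qquad\|h_k\|\le G,\qquad\beta/G\le\beta_k\le\beta,$$

and let $v_k$ be an ascent vector at $\theta_k\in\Theta$. Suppose that, for some $\nu\ge\beta>0$ and $b\ge0$, every window $[t,u]\subset[t_0,T]$ satisfies

$$\Big\|\sum_{k=t}^{u-1}\beta_k(h_k-v_k)\Big\|\le\sqrt{\nu\beta n}+b\beta n. \tag{11}$$

There is a constant $C_1\ge1$, depending only on $\gamma,G,D,\ell$, such that whenever $\Delta\ge C_1(b+\nu L^5)$ and $t_0+C_1/(\beta\Delta)\le t\le u\le T$,

$$F^*-F(\theta_t)\le\Delta\qquad\text{and}\qquad\|\theta_u-\theta_t\|^2\le C_1L^2\Delta\,\beta(u-t).$$

*Proof.* Write $x_k=F^*-F(\theta_k)\in[0,GD]$, and note that $|x_{k+1}-x_k|\le G^2\beta$. Call a window *$\sigma$-regular* if

$$\|\theta_j-\theta_i\|^2\le\sigma\beta(j-i)\quad\text{for all }i\le j\text{ in it}.$$

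Every window is $GD$-regular, so we may assume $\Delta\le GD$. Given $\sigma$ and a window of length $n$, write $\rho=\sqrt{\sigma\beta n}$.

*Step 1: two inequalities on regular windows.* Let $W_j=\sum_{k=t_0}^{j-1}\beta_k(h_k-v_k)$. Apply part 2) of Lemma 1 at $\theta_{k+1}$, and replace $\eta_y(\theta_{k+1})$ by $\eta_y(\theta_k)$ using Lipschitz continuity. This gives

$$\beta_k\langle v_k,\eta_y(\theta_k)\rangle\le\big\langle\eta_y(\theta_k),(\theta_{k+1}-\theta_k)-(W_{k+1}-W_k)\big\rangle+C\beta^2. \tag{12}$$

Let $[t,u]$ be $\sigma$-regular, with $n\ge1$, $\sigma\ge\nu$, and $\rho\le1$. Sums below run over $t\le k<u$.

First take $y=\theta_t$, so that $\eta_y(\theta_t)=e_y(\theta_t)=0$. By Lemma 1, we may apply Lemma 2 to $\eta_y(\theta_k)$ with $c_X=C\sqrt{\sigma\beta}$, and to $e_y(\theta_k)$ with $c_X=C\rho\sqrt{\sigma\beta}$. Hence

$$\Big|\sum\langle\eta_y(\theta_k),W_{k+1}-W_k\rangle\Big|\le C\beta n(L\sqrt{\sigma\nu}+b\rho),\qquad\Big|\sum\langle e_y(\theta_k),\theta_{k+1}-\theta_k\rangle\Big|\le C\beta nL\sigma\rho.$$

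We also have the identity

$$\sum\langle\theta_t-\theta_k,\theta_{k+1}-\theta_k\rangle=-\tfrac12\|\theta_u-\theta_t\|^2+\tfrac12\sum\|\theta_{k+1}-\theta_k\|^2.$$

Summing (12) and using $\beta\le\sqrt{\sigma\nu}$, we obtain

$$\tfrac12\|\theta_u-\theta_t\|^2+\sum\beta_k\langle v_k,\eta_{\theta_t}(\theta_k)\rangle\le C\beta n\big[(L\sigma+b)\rho+L\sqrt{\sigma\nu}\big]. \tag{13}$$

Next take $y=\theta^*$, and split $\eta_y(\theta_k)$ into $\eta_y(\theta_t)$ and the difference. In the sum of the right side of (12), the first part contributes at most $C(\rho+b\beta n)$. The second contributes at most $C\beta n(L\sigma+b)$ by Lemma 2. The sum of the left side is at least $(\gamma\beta/G)\sum x_k$ by (10). Therefore

$$\min_{t\le k<u}x_k\le C\Big[\sqrt{\sigma/(\beta n)}+L\sigma+b\Big]. \tag{14}$$

*Step 2: a thin band forces regularity.* Put $K=2(1+1/\gamma)$. We claim that, for a small constant $c_1$, a window is $K\sigma$-regular whenever $\max x_k-\min x_k\le\sigma$ on it and

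$$(L\sigma+b)\rho+L\sqrt{\sigma\nu}\le c_1\sigma. \tag{15}$$

Condition (15) implies $\rho\le c_1$ and $\beta\le\nu\le c_1^2\sigma$. We induct on the length of a subwindow $[i,j]$. For length one, $\|\theta_j-\theta_i\|^2\le G^2\beta^2\le\sigma\beta$.

If all shorter subwindows are $K\sigma$-regular, then $[i,j]$ is $2K\sigma$-regular by the triangle inequality. Apply (13) to it with $2K\sigma$ in place of $\sigma$. By (10), each summand on the left is at least $-\beta\sigma/\gamma$. For $c_1$ small enough,

$$\|\theta_j-\theta_i\|^2\le2\big(1/\gamma+C(2K)^{3/2}c_1\big)\sigma\beta(j-i)\le K\sigma\beta(j-i).$$

*Step 3: the gap barely increases on a regular window.* Under the hypotheses of Step 1, we claim that

$$x_u-x_t\le C\big[(L\sigma+b)\rho+L^2\sqrt{\sigma\nu}\big]. \tag{16}$$

It suffices to find, for each $i\in[t,u-2]$, an index $i'\le u$ with $u-i'\le(u-i)/2$ and

$$x_{i'}-x_i\le C\Big[(L\sigma+b)\sqrt{\sigma\beta(u-i)}+L\sqrt{\sigma\nu}\Big].$$

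Indeed, at most $L$ such moves lead from $t$ to within one step of $u$. The first terms sum geometrically, and the last step costs at most $G^2\beta$.

To find $i'$, let $j$ minimize $x$ on $[i,u]$. If $u-j\le1$, take $i'=j$. Otherwise apply (13) to $[j,u]$. Each summand on the left is at least $(\gamma\beta/G)(x_k-x_j)\ge0$. At least $(u-j)/3$ of the indices $k<u$ satisfy $u-k\le(u-j)/2$. The one among them with the smallest $x_k$ serves as $i'$.

*Step 4: progress.* We choose constants in the following order: $H$ large, $c_0\le1/3$ small, and $C_1>4H$ large. Put $\chi=c_0/L$.

Suppose that $t<T$ and $x:=x_t\ge\Delta/2$, and let $N=\lceil H\chi/(\beta x)\rceil$. Let $u$ be the first time after $t$ with $|x_u-x|\ge\chi x$, or $\min(t+N,T)$ if that comes earlier. We show that $x_k<(1+\chi)x$ on $[t,u]$, and that either $x_u\le(1-\chi)x$ or $u=T$.

We have $b\le\Delta/C_1$ and $\beta\le\nu\le\Delta/(C_1L^5)$, where $\Delta\le\min(2x,GD)$. For large $C_1$, it follows that $G^2\beta\le\chi x$ and $N\le2H\chi/(\beta x)$. So the gap varies by at most $\sigma:=3\chi x$ on $[t,u]$, and $\rho\le\sqrt{6H}\,\chi$. Consequently,

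$$\frac{(L\sigma+b)\rho+L^2\sqrt{\sigma\nu}}{\sigma}\le\sqrt{6H}\Big(c_0+\frac1{C_1}\Big)+\frac1{\sqrt{c_0C_1}}. \tag{17}$$

Our order of choices makes the right side as small as we wish. Step 2 then shows that $[t,u]$ is $K\sigma$-regular, and (16) gives $x_u-x<\chi x$.

If neither $x_u\le(1-\chi)x$ nor $u=T$, then $u=t+N$. In that case (14) gives

$$x/2\le Cx\big[\sqrt{3K/H}+3Kc_0+2/C_1\big],$$

which is false for our choice of constants.

*Step 5: conclusion.* Starting from any $x_t\ge\Delta/2$, repeat Step 4 until a stage ends with gap below $\Delta/2$ or at time $T$. The gap stays below $(1+\chi)x_t$ throughout. The starting gaps of the stages are at least $\Delta/2$, and each is at most $1-\chi$ times the previous one. The total number of steps is therefore at most

$$\frac{4H\chi}{\beta\Delta}\sum_{j\ge0}(1-\chi)^j=\frac{4H}{\beta\Delta}.$$

Thus, unless the theorem is vacuous, the gap falls below $\Delta/2$ before time $t_0+C_1/(\beta\Delta)$. Whenever it later returns to $\Delta/2$ or above, it does so at a value at most $\Delta/2+G^2\beta\le3\Delta/4$. It then stays below $(1+\chi)3\Delta/4\le\Delta$ until it is again under $\Delta/2$. This proves the first assertion.

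For the second, use Step 2 with $\sigma=\Delta$. For large $C_1$, condition (15) holds whenever $\rho\le c_1/(4L)$, and then $\|\theta_u-\theta_t\|^2\le K\rho^2$. Otherwise $\|\theta_u-\theta_t\|^2\le D^2\le(4DL/c_1)^2\rho^2$. ∎

**Corollary 1.** Let Assumption 2 hold and let $F$ be $G$-Lipschitz. Suppose that $\|h_k\|\le G$ and that the conditional mean of $h_k$ given the past is an ascent vector at $\theta_k$. For each $q>0$, projected ascent with constant stepsize $\beta=T^{-1/2}L^{-3}$ satisfies

$$F^*-F(\theta_T)\le CL^3/\sqrt T$$

with probability at least $1-T^{-q}$. The constant depends only on $q,\gamma,G,D,\ell$.

*Proof.* Azuma's inequality and a union bound over windows give (11) with $\nu=C\beta L$ and $b=0$. Take $\Delta=C_1(\nu L^5+1/(\beta T))$. ∎

If $F$ is a concave function of $\lambda_\theta$, then $\Lambda_\theta^\top$ maps its supergradients to ascent vectors with $\gamma=1$. Nothing in the proof required $\lambda_\theta$ to be an occupancy measure. So, given a Lipschitz Jacobian and bounded stochastic supergradients, Corollary 1 improves the $\tilde O(\varepsilon^{-3})$ bound of [6] to $\tilde O(\varepsilon^{-2})$ for the same method, with no explicit dependence on dimension.

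### C. Convergence

We now return to the actor-critic algorithm (4)–(7), under Assumptions 1 and 2 and the following two conditions.

**Assumption 3.** The sequences $\alpha_t$ and $\beta_t/\alpha_t$ are deterministic, positive, and nonincreasing, with $\alpha_0<1$. For some $C_0$ and all $t\ge2$,

$$\alpha_t\le C_0t^{-1/2},\qquad\beta_t\le C_0\alpha_t/\log^4t,\qquad\beta_t\le C_0\beta_{2t}.$$

**Assumption 4.** The matrix $\Phi$ with rows $\phi(s)^\top$ has full column rank, and $\mathbf 1$ is not in its range.

Assumption 4 is the feature condition of [1]. Assumption 3 also implies $\alpha_t\le C_0\alpha_{2t}$.

The measure $\lambda_\theta$ is positive and has a Lipschitz Jacobian on the compact set $\Theta$. Hence $\pi_\theta$ is bounded away from zero, and $\pi_\theta$, $\nabla\log\pi_\theta$, and $(I-P_\theta+\mathbf 1d_\theta^\top)^{-1}$ are Lipschitz in $\theta$.

Let $M_\theta=\Phi^\top\mathrm{diag}(d_\theta)(I-P_\theta)\Phi$. By irreducibility, Assumption 4, and compactness,

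$$\omega^\top M_\theta\omega=\tfrac12\mathbb E_\theta\big[((\phi(s')-\phi(s))^\top\omega)^2\big]\ge c\|\omega\|^2.$$

So the TD fixed points $\omega^i_\theta=M_\theta^{-1}\Phi^\top\mathrm{diag}(d_\theta)(r^i_\theta-J^i(\theta)\mathbf 1)$ are Lipschitz in $\theta$.

Collect the critic variables as $z_t=(\mu_{t-1},\omega_t)$, and put $z^*(\theta)=(J(\theta),\omega_\theta)$. For $z=(\mu,\omega)$ and a transition $o=(s,a,s')$, let $\delta^i=r^i(s,a)-\mu^i+(\phi(s')-\phi(s))^\top\omega^i$. Define the critic and actor directions

$$U^{\rm c}(\theta,z,o)=\big(r(s,a)-\mu,\ (\delta^i\phi(s))_{i\le m}\big),\qquad U^{\rm a}(\theta,z,o)=\langle\nabla\Psi(\mu),\delta\rangle\nabla\log\pi_\theta(a|s).$$

A bar denotes the average over $o$ under $\mathbb E_\theta$. As in [1], the *gradient bias* is

$$\epsilon_\theta=\bar U^{\rm a}(\theta,z^*(\theta))-\nabla F(\theta). \tag{18}$$

This bias is at most $C\max_i\mathrm{dist}(V^i_\theta,\mathrm{span}(\Phi,\mathbf 1))$ in norm. Indeed, suppose $V_\theta^i$ equals $\Phi\omega+e$ up to an additive constant. Then $M_\theta(\omega^i_\theta-\omega)=\Phi^\top\mathrm{diag}(d_\theta)(I-P_\theta)e$, and the bound follows by comparing (18) with (3).

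For the next three lemmas, fix $q>1$. Let $T$ exceed a sufficiently large constant, and suppose $T\beta_T\ge1$. Put

$$T'=\lceil T/2\rceil,\quad\alpha=\alpha_{T'},\quad\beta=\beta_{T'},\quad\kappa=\beta/\alpha,\quad\bar\epsilon=\max_{T'\le t\le T}\|\epsilon_{\theta_t}\|.$$

On $[T/4,T]$, the stepsizes $\alpha_t,\beta_t$ are within constant factors of $\alpha,\beta$. Moreover,

$$\alpha\le C/\sqrt T,\qquad\kappa\le C/L^4,\qquad T\alpha\ge cL^4. \tag{19}$$

We first show that the critic is stable, however fast the policy moves initially.

**Lemma 3.** There is a compact convex set $\mathcal Z$ of pairs $(\mu,\omega)$ with $\mu\in\mathcal O$, independent of $T$ and containing $z^*(\Theta)$, such that with probability at least $1-T^{-q}/2$ we have $z_t\in\mathcal Z$ for all $t\in[T',T]$.

*Proof.* The matrices $P_\theta$ share one strongly connected transition graph, and $\pi_\theta$ is bounded below. Hence there is $n_0$ such that, given any past, the next $n_0$ steps visit every state-action pair with probability at least $c$. Call a block of $n_0$ steps that does so a *tour*.

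By Azuma's inequality and a union bound, the following has probability at least $1-T^{-q}/2$: every window in $[0,T]$ of length $n\ge n_1:=\lceil CL\rceil$ contains at least $cn$ disjoint tours. We work on this event.

The vector $\mu_{t-1}$ is a convex combination of $\mu_{-1}$ and past rewards, in which time $k$ has weight $\alpha_k\prod_{k<j<t}(1-\alpha_j)$. Let $t\in[T',T]$. By (19), the last $\lfloor1/\alpha\rfloor$ times before $t$ lie in $[T/4,T]$ and number at least $n_1$. Each has weight at least $c\alpha$, so every state-action pair has total weight at least $c$.

Thus $\mu_{t-1}$ lies in the convex hull of $\mu_{-1}$ and the points $\sum\lambda(s,a)r(s,a)$, where $\lambda$ ranges over probability vectors with entries at least $c$. This is a compact subset of $\mathcal O$, and it contains $J(\Theta)$ if $c$ is small.

Now fix a component of $\omega$ and drop its index. Since $\mu_t$ is always bounded,

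$$\|\omega_{k+1}-\omega_k\|\le C\alpha_k(1+\|\omega_k\|). \tag{20}$$

Let $t_1=\lceil C'n_1^2\rceil$, and consider a window $[t,t+n_1]\subset[t_1,T]$. By taking $C'$ large, we make $\bar\alpha:=\alpha_tn_1$ as small as we wish. On this window $\alpha_k\ge c\alpha_t$, and (20) gives $\|\omega_k-\omega_t\|\le C\bar\alpha(1+\|\omega_t\|)$. With $V_k=\phi(s_k)^\top\omega_t$, it follows that

$$\|\omega_{t+n_1}\|^2\le\|\omega_t\|^2+2\sum_{k=t}^{t+n_1-1}\alpha_kV_k(V_{k+1}-V_k)+C\bar\alpha\|\omega_t\|+C\bar\alpha^2(1+\|\omega_t\|)^2.$$

Write $2V_k(V_{k+1}-V_k)=(V_{k+1}^2-V_k^2)-(V_{k+1}-V_k)^2$. By (8), the first part contributes at most $C\bar\alpha\|\omega_t\|^2/n_1$. On each tour, Cauchy–Schwarz and Assumption 4 give

$$\sum(V_{k+1}-V_k)^2\ge(\max\Phi\omega_t-\min\Phi\omega_t)^2/n_0\ge c\|\omega_t\|^2.$$

For $C'$ and $T$ large, we conclude that

$$\|\omega_{t+n_1}\|^2\le(1-c\bar\alpha)\|\omega_t\|^2+C\bar\alpha.$$

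By (20) and $\sum_{k<t_1}\alpha_k\le CL$, we have $\|\omega_{t_1}\|\le e^{CL}$. Iterate over consecutive windows, and use (20) between their endpoints. For $t\in[T',T]$ this gives $\|\omega_t\|^2\le C+Ce^{CL-cT\alpha}$, which is bounded by (19). ∎

**Lemma 4.** With probability at least $1-T^{-q}$, the conclusion of Lemma 3 holds and, for $T'\le k<T$,

$$z_{k+1}-z_k=\alpha_k\big(\bar U^{\rm c}(\theta_k,z_k)+\zeta^{\rm c}_k\big),\qquad h_k=\bar U^{\rm a}(\theta_k,z_k)+\zeta^{\rm a}_k,$$

where the sums $\sum_{k=t}^{u-1}\zeta_k^{\rm c}$ and $\sum_{k=t}^{u-1}\zeta_k^{\rm a}$ have norm at most $C\sqrt{Ln}$ for every window $[t,u]\subset[T',T]$.

*Proof.* Let $U$ be either direction. Compose it with the projection of $z$ onto $\mathcal Z$, so that it is bounded and Lipschitz. Let $\hat U(\theta,z,s)$ be its conditional mean given $s$, and put

$$Q(\theta,z,\cdot)=(I-P_\theta+\mathbf 1d_\theta^\top)^{-1}(\hat U-\bar U).$$

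Then $Q$ is bounded and Lipschitz, and $(I-P_\theta)Q=\hat U-\bar U$. Write $Q_k=Q(\theta_k,z_k,\cdot)$ and $o_k=(s_k,a_k,s_{k+1})$. Since $(\theta_k,z_k)$ is determined by the history up to $s_k$, the variables

$$U(\theta_k,z_k,o_k)-\bar U(\theta_k,z_k)+Q_k(s_{k+1})-Q_k(s_k)$$

are bounded martingale differences. Outside an event of probability $T^{-q}/4$, all their window sums have norm at most $C\sqrt{Ln}$.

On the event of Lemma 3, $(\theta_k,z_k)$ moves by $O(\alpha)$ per step. So the terms $Q_k(s_{k+1})-Q_k(s_k)$ sum to $O(1+\alpha n)$. The algorithm's use of $\mu_k$ instead of $\mu_{k-1}$ in (5) and (7) adds another $O(\alpha n)$. Finally, $\alpha n\le C\sqrt n$ by (19). ∎

The rest of the argument is deterministic on the event of Lemma 4. The next lemma shows that a regular actor path, in the sense of the proof of Theorem 1, has small accumulated gradient errors.

**Lemma 5.** There is a constant $C_2\ge1$ with the following property. Suppose $[t_0,T]\subset[T',T]$ is $\sigma$-regular, and put $\nu_0=\beta L+\kappa^2\sigma$. Then (11) holds for every window in $[t_0+C_2L/\alpha,\,T]$, with $v_k=\nabla F(\theta_k)$ and

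$$\nu=C_2\nu_0,\qquad b=C_2\big(\bar\epsilon+\alpha L+\kappa\sigma+L\sqrt{\sigma\nu_0}\big).$$

*Proof.* We have $\bar U^{\rm c}(\theta,z)=-A_\theta(z-z^*(\theta))$, where $A_\theta$ acts on each pair $(\mu^i,\omega^i)$ by

$$\begin{pmatrix}1&0\\\Phi^\top d_\theta&M_\theta\end{pmatrix}.$$

Give the $\mu$ coordinates a large constant weight in the Euclidean norm. Then $\langle z,A_\theta z\rangle\ge c\|z\|^2$. Hence $A_\theta^{-1}$ is bounded and Lipschitz, and $\|I-\alpha_kA_\theta\|\le1-c\alpha$ for $k\in[T',T]$.

Let $\xi_k=z_k-z^*(\theta_k)$ and $A_k=A_{\theta_k}$. Define

$$Z_j=\sum_{k=t_0}^{j-1}\alpha_k\zeta^{\rm c}_k-z^*(\theta_j),\qquad\Xi=\alpha^2L+\beta\sigma.$$

Lemma 4, inequality (8), and regularity give

$$\xi_{k+1}-\xi_k=-\alpha_kA_k\xi_k+Z_{k+1}-Z_k,\qquad\|Z_j-Z_i\|\le C\sqrt{\Xi(j-i)}. \tag{21}$$

Fix $u$ and put $\tilde\xi_k=\xi_k+Z_u-Z_k$. Then $\tilde\xi_u=\xi_u$ and

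$$\tilde\xi_{k+1}=(I-\alpha_kA_k)\tilde\xi_k+\alpha_kA_k(Z_u-Z_k).$$

Unrolling this recursion gives

$$\|\xi_u\|\le Ce^{-c\alpha(u-t_0)}\big(1+\sqrt{\Xi(u-t_0)}\big)+C\alpha\sum_{j\ge1}e^{-c\alpha(j-1)}\sqrt{\Xi j}\le Ce^{-c\alpha(u-t_0)}+C\sqrt{\Xi/\alpha}.$$

For $C_2$ large and $u\ge t_0+C_2L/\alpha$, the exponential is at most $1/T\le\sqrt\alpha$. Thus

$$\|\xi_u\|^2\le C\Xi/\alpha=C(\alpha L+\kappa\sigma). \tag{22}$$

From now on all times lie in this range.

Since $\Psi$ is $C^3$, Taylor expansion on $\mathcal Z$ gives

$$h_k-\nabla F(\theta_k)=\epsilon_{\theta_k}+\zeta_k^{\rm a}+B_{\theta_k}\xi_k+O(\|\xi_k\|^2),$$

where $B_\theta=\partial_z\bar U^{\rm a}(\theta,z^*(\theta))$ is Lipschitz. By Lemma 4, (8), and (22), the terms other than $B_{\theta_k}\xi_k$ contribute at most

$$C\beta\sqrt{Ln}+C(\bar\epsilon+\alpha L+\kappa\sigma)\beta n$$

to the left side of (11).

The linear term requires cancellation over time. Let $Y_{k+1}-Y_k=\alpha_kA_k\xi_k$. We claim that $\|Y_u-Y_t\|\le C\sqrt{\Xi n}$. For $n\le1/\alpha$, bound each increment by (22). For $n>1/\alpha$, use $Y_u-Y_t=(Z_u-Z_t)-(\xi_u-\xi_t)$ with (21) and (22).

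The matrices $X_k=B_{\theta_k}A_k^{-1}$ are bounded and satisfy $\|X_j-X_i\|\le C\sqrt{\sigma\beta(j-i)}$. Lemma 2 therefore gives

$$\Big\|\sum_{k=t}^{u-1}\alpha_kB_{\theta_k}\xi_k\Big\|=\Big\|\sum_{k=t}^{u-1}X_k(Y_{k+1}-Y_k)\Big\|\le C\sqrt{\Xi n}+CLn\sqrt{\sigma\beta\Xi}.$$

Apply (8) with the weights $\beta_k/\alpha_k\le\kappa$. Since $\kappa^2\Xi=\beta\nu_0$,

$$\Big\|\sum_{k=t}^{u-1}\beta_kB_{\theta_k}\xi_k\Big\|\le C\sqrt{\nu_0\beta n}+CL\sqrt{\sigma\nu_0}\,\beta n.$$

Adding the two contributions proves the lemma. ∎

Lemma 5 turns regularity into small errors, and Theorem 1 turns small errors into better regularity. Alternating them gives our main result.

**Theorem 2.** Consider an admissible MROP under Assumptions 1–4. For every $q>1$ there is a deterministic constant $C$ such that, for each $T\ge2$, the iterates of (4)–(7) satisfy

$$F^*-F(\theta_T)\le C\Big(\frac1{T\beta_T}+\max_{T/2\le t\le T}\|\epsilon_{\theta_t}\|\Big)$$

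with probability at least $1-T^{-q}$. Almost surely, this inequality holds for all sufficiently large $T$.

*Proof.* The gap is bounded. By enlarging $C$, we may therefore assume that $T$ is large and $T\beta_T\ge1$. Work on the event of Lemma 4. Choose a constant $G\ge1$ that bounds the Lipschitz constant of $F$, the ratio $\beta/\beta_T$, and $\|h_k\|$ for $T'\le k<T$.

For a large constant $C_3\ge1$, define

$$\Delta_*=C_3\Big(\bar\epsilon+\frac1{T\beta}\Big),\qquad\Delta_j=2^{-j}GD,$$

$$T_0=T',\qquad T_{j+1}=T_j+\Big\lceil\frac{C_2L}\alpha\Big\rceil+\Big\lceil\frac{C_1}{\beta\Delta_{j+1}}\Big\rceil.$$

At most $CL$ indices $j$ satisfy $\Delta_j\ge\Delta_*$. For each of them, (19) gives

$$T_j-T'\le\frac{CL^2}\alpha+\frac{2C_1}{\beta\Delta_*}\le\frac{CT}{L^2}+\frac{2C_1T}{C_3}\le\frac T4.$$

For these $j$, we show by induction that the gap is at most $\Delta_j$ on $[T_j,T]$ and that this window is $C_1L^2\Delta_j$-regular. Both statements are immediate for $j=0$.

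Suppose they hold for $j$, and that $\Delta:=\Delta_{j+1}\ge\Delta_*$. Apply Lemma 5 on $[T_j,T]$ with $\sigma=2C_1L^2\Delta$. By (19), $\alpha\beta\le C/(TL^4)$ and $\beta^2\le C/(TL^8)$. Since $\Delta\ge1/(T\beta)$,

$$\alpha\le\frac{C\Delta}{L^4},\qquad\beta\le\frac{C\Delta}{L^8},\qquad\kappa\sigma\le\frac{C\Delta}{L^2},\qquad\nu_0\le\frac{C\Delta}{L^6}.$$

The parameters supplied by Lemma 5 thus satisfy

$$b+\nu L^5\le\frac{C_2\Delta}{C_3}+\frac{C\Delta}L\le\frac\Delta{C_1}$$

for $C_3$ and $T$ large. Theorem 1, started at time $T_j+\lceil C_2L/\alpha\rceil$, gives both statements for $j+1$.

The last index with $\Delta_j\ge\Delta_*$ yields $F^*-F(\theta_T)\le2\Delta_*$. If there is no such index, the gap is at most $GD<\Delta_*$. Since $\beta\ge\beta_T$, the bound follows. The almost sure statement follows from the Borel–Cantelli lemma. ∎

Suppose $T\beta_T\to\infty$. By compactness, Theorem 2 implies that the iterates eventually remain in any prescribed neighborhood of the global maximizers, provided the bias is small enough. This is the qualitative conclusion of [1].

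The theorem also gives rates. Polynomial stepsizes $\alpha_t\propto(t+1)^{-a_1}$ and $\beta_t\propto(t+1)^{-a_2}$ with $\frac12\le a_1<a_2<1$ give a gap of $O(T^{-(1-a_2)}+\bar\epsilon)$. The choice

$$\alpha_t=(t+2)^{-1/2},\qquad\beta_t=\alpha_t/\log^4(t+2)$$

requires no knowledge of the problem or of $T$, and gives

$$F^*-F(\theta_T)=O\big(T^{-1/2}\log^4T+\bar\epsilon\big).$$

If square-summable stepsizes are wanted, as in [1], dividing both by $\log(t+3)$ costs one more logarithm. When the features represent the value functions up to additive constants, $\bar\epsilon=0$ and the gap tends to zero.

## V. Lower Bounds

One small family of Omega ratio problems shows that both terms are needed. The states are $0,+,-,*$ and the actions are $0,1$. The return is $\pm1$ in state $\pm$ and zero elsewhere, and $\tau=0$.

Fix $\psi\in[-\frac18,\frac18]$. From state $0$, action $a$ leads to $+$ with probability $\frac12+\psi(2a-1)$, and otherwise to $-$. Both $+$ and $-$ lead to $*$. From $*$, the chain moves to $0$ or stays, with equal probability. The policy has $\pi_\theta(1|0)=\theta\in[\frac14,\frac34]$ and is uniform elsewhere.

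Here $\lambda_\theta$ is affine in $\theta$ and $\theta=4\lambda_\theta(0,1)$. So Assumptions 1 and 2 hold, with constants uniform in $\psi$. The objective is

$$F(\theta)=\frac{p_\theta}{1-p_\theta},\qquad p_\theta=\tfrac12+\psi(2\theta-1)\in[\tfrac7{16},\tfrac9{16}].$$

On this interval the derivative of $x/(1-x)$ lies in $[3,6]$. Hence $|F'|\le12|\psi|$, and

$$\psi(2\theta-1)\le0\quad\Longrightarrow\quad F^*-F(\theta)\ge\tfrac32|\psi|. \tag{23}$$

**Proposition 1.** For this family, the following statements hold.

1) For any algorithm that outputs $\hat\theta\in\Theta$ after $T$ transitions, one of the instances $\psi=\pm1/(8\sqrt T)$ has $F^*-F(\hat\theta)\ge3/(16\sqrt T)$ with probability at least $0.3$.
2) If the only feature is the indicator of $*$ and $\theta_0=\frac12$, then the iterates of (4)–(7) satisfy $F^*-F(\theta_T)\ge\frac18\max_\theta|\epsilon_\theta|$ for all $T$. The right side is positive when $\psi\ne0$.

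*Proof.* For 1) we use the two-point method [23]. Each transition contributes at most

$$2|\psi|\log\frac{1+2|\psi|}{1-2|\psi|}\le16\psi^2$$

to the Kullback–Leibler divergence between the two instances. The total is at most $1/4$, so the total variation distance is at most $\sqrt{1/8}<0.4$ by Pinsker's inequality. On one of the instances, therefore, $\psi(2\hat\theta-1)\le0$ with probability at least $0.3$. Now apply (23).

For 2), note that $\nabla\log\pi_\theta$ vanishes outside state $0$. In state $0$ we have $\delta_t=-\mu_t$, and $\langle\nabla\Psi(\mu),\mu\rangle=0$ for the Omega ratio. So the actor never moves, and the same computation gives $\epsilon_\theta=-F'(\theta)$. Combining (23) with $|F'|\le12|\psi|$ proves the claim. ∎

With the indicators of $+,-,*$ as features, the bias vanishes and the constant in Theorem 2 can be chosen uniformly in $\psi$. Part 1) then shows that no algorithm can improve on our rate by more than the logarithmic factor.

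## VI. Conclusion

We have shown that the ratio actor-critic algorithm of [1] approaches the best value in its policy class at the minimax rate, up to logarithms and a term linear in the critic's bias. The result holds for the last iterate of a single trajectory and for every admissible MROP. Our stepsize conditions require more regularity than those of [1], and the bound is uninformative when $t\beta_t$ is bounded. We have not optimized the dependence on problem constants, and we do not know whether the logarithmic factors can be removed.
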